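\documentclass{amsart}

\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\ball}[2]{{\rm B}\left(#1,#2\right)}
\newcommand{\opic}[2]{{\rm o}\left(#1;#2\right)}
\newcommand{\dist}[2]{{\rm dist}\left(#1;#2\right)}
\newcommand{\cl}{{\rm cl}\,}
\newcommand{\bd}{{\rm bd}\,}
\newcommand{\Fder}{{\rm D}}
\newcommand{\CI}{{\rm C}^{1}}
\newcommand{\CII}{{\rm C}^{1,1}}
\newcommand{\UC}{\mathcal{UC}}
\newcommand{\val}{{\rm val}}

\begin{document}

\title[The converse of the Polyak convexity principle]{The converse of the Polyak convexity principle and its application to Lagrangian duality}
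\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{Primary: 52A05; Secondary: 26B35, 49J52, 90C46.}


\keywords{Polyak convexity principle, uniformly convex set, metric regularity, automatic smoothness, Zygmund class, Lagrangian duality}

\begin{abstract}
The Polyak convexity principle asserts that regular $\CII$ mappings carry small balls, and more generally all small and sufficiently rotund sets, to convex sets. Here the uniformly continuous, metrically regular mappings with the latter property are characterized. If the range space has dimension at least two, they are automatically $\CI$, and they are exactly those whose first-order remainder is quadratic up to a multiple of the linear term. Their derivative has modulus of continuity $t\log(1/t)$, and this is sharp. For a homeomorphism between open subsets of Hilbert spaces, the same conclusions follow from the convexity of the images of the balls of one fixed radius. As an application, $\CII$ smoothness of the constraints is shown to be equivalent to the absence of duality gaps in the localizations of a regular extremum problem with $\CII$ cost.
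\end{abstract}

\maketitle

\section{Introduction}

Nonlinear mappings seldom preserve convexity. A homeomorphism between domains of $\R^n$, $n\ge 2$, which takes segments to segments must be projective (see \cite{Shif95}). There is much more freedom if only sufficiently rotund sets are tested. B.T. Polyak proved that a $\CII$ mapping between Hilbert spaces carries small balls around a regular point to convex sets, and he drew consequences for duality in nonconvex programming and for reachable sets of control systems \cite{Poly01,Poly03}. Related finite-dimensional results are found in \cite{BoEmKo04,Vakh00,ZamGor94}.

This convexity principle was extended to Banach spaces with modulus of convexity of power type $2$ by Banakh, Banakh, Plichko and Prykarpatsky \cite{BBPP12} and by Uderzo \cite{Uder13}. Later, balls were replaced by uniformly convex sets in \cite{Uder17} and by strongly convex sets in \cite{Ivan20}. Rei\ss ig \cite{Reis07} gave a necessary and sufficient condition for the convexity of the image of a given ball under a $\CII$ diffeomorphism. Each of these extensions assumes a Lipschitz derivative, or a quadratic bound on second differences.

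In \cite[Section 3]{Uder13} it is asked whether the principle extends to some class of nonsmooth mappings. The question is natural, because metric regularity, on which the proof rests, does not require differentiability. It is known that some $\CI$ mappings violate the principle (see \cite{ZamGor94} and the example of Ioffe reported in \cite{Uder13}). Such examples, however, do not tell which mappings obey it.

The aim of this paper is to determine those mappings. Let $f$ be uniformly continuous and metrically regular near a point, with a range space of dimension at least two. Theorem \ref{thm:main} states that $f$ carries all nearby, sufficiently rotund sets to convex sets if and only if $f$ is $\CI$ and
$$
 f(x+h)-f(x)=\theta\,\Fder f(x)h+O(\|h\|^2)\qquad\hbox{for some scalar }\theta=\theta(x,h).
$$
The choice $\theta=1$ describes the class $\CII$. The freedom in $\theta$ enlarges that class by exactly a logarithm: $\Fder f$ always has modulus of continuity $t\log(1/t)$, and it may have no better one. For homeomorphisms in Hilbert spaces it suffices to test the balls of a single radius, and metric regularity becomes part of the conclusion (Theorem \ref{thm:balls}). In both settings, therefore, no nonsmooth mapping obeys the principle. If only balls are tested and injectivity is dropped, nonsmooth examples do exist (Remark \ref{rem:sharp}). These results appear to be new already for mappings of the plane.

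The main difficulty is that no differentiability, and not even Lipschitz continuity, is available at the outset. One first shows that the level sets of all the functions $y^*\circ f$ are uniformly flat. For a single function this gives no smoothness, since composition with an increasing homeomorphism of $\R$ leaves the level sets unchanged. Smoothness comes from comparing the level sets of two such functions with those of their sum, in the spirit of the geometry of three-webs. A known result of a similar flavour is the $\CII$ regularity of submetries between Riemannian manifolds \cite{BerGui00}. There the image of a ball is required to be a ball of the same radius, whereas here nothing is prescribed about it except convexity.

Section \ref{sec:2} fixes the notation and establishes the needed facts on finite differences and level sets. Section \ref{sec:3} contains the main results and a discussion of their sharpness. Section \ref{sec:4} deals with constrained extremum problems, for which the logarithm disappears and Polyak's hypothesis turns out to be necessary.

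\section{Notations and preliminaries}\label{sec:2}

Throughout, $\X$ and $\Y$ are real Banach spaces. The closed ball with centre $x$ and radius $r$ is $\ball{x}{r}$. The segment with endpoints $a,b$ is $[a,b]$, also when $a,b$ are real numbers in either order. For a mapping $f$ defined near $x_0\in\X$ one sets
\begin{gather*}
 \Delta_h^2f(x)=f(x+h)+f(x-h)-2f(x),\qquad
 \Delta^3_hf(x)=\Delta_h^2f(x+h)-\Delta_h^2f(x),\\
 \opic{x}{h}=f(x+h)-f(x)-\Fder f(x)h,
\end{gather*}
where $\Fder f$ is the Fr\'echet derivative. Estimates written with $O(\cdot)$ are uniform for $x$ near $x_0$ and small $h$.

\subsection{Uniformly convex sets and the geometry of the norm}

The space $\X$ is called {\em $2$-convex} if its modulus of convexity is of power type $2$. Equivalently (see \cite{BaCaLi94}), there is $\kappa\in(0,1/4]$ such that
\begin{equation}\label{eq:2conv}
 \frac{\|x\|^2+\|x'\|^2}{2}-\left\|\frac{x+x'}{2}\right\|^2\ge\kappa\|x-x'\|^2,\qquad\forall x,x'\in\X.
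\end{equation}
This is the class considered in \cite{BBPP12,Uder13}. The space is {\em $p$-smooth}, where $1<p\le2$, if there is $\vartheta>0$ such that
\begin{equation}\label{eq:psmooth}
 \|e+k\|+\|e-k\|\le 2+\vartheta\|k\|^p\qquad\hbox{whenever }\|e\|=1,\ k\in\X.
\end{equation}
Such spaces are reflexive. Hilbert spaces are $2$-convex and $2$-smooth. For $1<q<\infty$, the space $L^q$ is $\min\{q,2\}$-smooth, and it is $2$-convex if $q\le 2$.

Given $c>0$, let $\UC(c)$ be the family of all nonempty closed convex sets $S\subseteq\X$ such that
$$
 \ball{\frac{a+b}{2}}{c\|a-b\|^2}\subseteq S,\qquad\forall a,b\in S.
$$
These are the uniformly convex sets of power type $2$ used in \cite{Uder17}. Under (\ref{eq:2conv}), every ball of radius $r$ belongs to $\UC(\kappa/(2r))$.

\subsection{Metric regularity and linear openness}

A mapping $f$, continuous near $x_0$, is {\em metrically regular around $x_0$} iff there are $\sigma>0$ and a neighbourhood $U$ of $x_0$ such that
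\begin{equation}\label{eq:open}
 f(\ball{x}{r})\supseteq\ball{f(x)}{\sigma r}\qquad\hbox{whenever }\ball{x}{r}\subseteq U.
\end{equation}
Only this form of the property will be used. By the Lyusternik--Graves theorem, a $\CI$ mapping is metrically regular around $x_0$ iff $\Fder f(x_0)$ is onto (see \cite[Theorem 1.57]{Mord06}).

\subsection{Finite differences and projectively $\CII$ mappings}

\begin{definition}
A mapping $f$ is {\em projectively $\CII$} around $x_0$ if it is $\CI$ near $x_0$ and
$$
 \dist{\opic{x}{h}}{\R\,\Fder f(x)h}=O(\|h\|^2).
$$
\end{definition}

For a diffeomorphism, this controls how much the images of straight lines bend, regardless of their parametrization.

Put $\omega_\gamma(t)=t^\gamma$ for $0<\gamma<1$, and $\omega_1(t)=t\log(1/t)$. The next lemma is of a classical kind (compare \cite{Zygm45}).

\begin{lemma}\label{lem:diff}
Let $f$ be $\CI$ near $x_0$.

\noindent $(i)$ If $\Delta_h^3f(x)=O(\|h\|^{1+\gamma})$, with $0<\gamma\le1$, then $\Fder f(x+h)-\Fder f(x)=O(\omega_\gamma(\|h\|))$.

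\noindent $(ii)$ If $\Delta_h^2f(x)=O(\|h\|^2)$ for $h$ in a nonempty open cone, then $f$ is $\CII$ near $x_0$.
\end{lemma}

\begin{proof}
With $h_j=2^{-j-1}h$, one has $\opic{x}{h}=\sum_{j\ge0}2^j\Delta^2_{h_j}f(x+h_j)$. Moreover,
\begin{equation}\label{eq:remainder}
 (\Fder f(x+h)-\Fder f(x))k=\opic{x}{h+k}-\opic{x}{h}-\opic{x+h}{k}.
\end{equation}
Let $\omega=\omega_\gamma$ or $\omega(t)=t$. Taking $\|k\|=\|h\|$, one sees that the bound $\Delta_h^2f(x)=O(\|h\|\omega(\|h\|))$ implies $\Fder f(x+h)-\Fder f(x)=O(\omega(\|h\|))$.

In case $(i)$, the identity $\Delta^2_{2h}=4\Delta_h^2+\Delta_h^2\Delta_h^2$ gives $\|\Delta_h^2f(x)\|\le\frac14\|\Delta^2_{2h}f(x)\|+O(\|h\|^{1+\gamma})$. The required bound follows by iterating until the increment reaches a fixed size. In case $(ii)$, given any $h$, choose $k=O(\|h\|)$ with $k$ and $k\pm h$ in the cone, and use
$$
 2\Delta_h^2f(x)=\Delta^2_{k+h}f(x)+\Delta^2_{k-h}f(x)-\Delta_k^2f(x+h)-\Delta^2_kf(x-h).\qedhere
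$$
\end{proof}

\subsection{Functions with flat level sets}

\begin{definition}
Let $K>0$ and $1<p\le2$. A real function $u$ is {\em $(K,p)$-quasiaffine} on a subset $U$ of its domain if, for all $a,b\in U$, there is
$$
 x\in\ball{\frac{a+b}{2}}{K\|a-b\|^p}\qquad\hbox{with}\qquad u(x)\in[u(a),u(b)].
$$
\end{definition}

Thus both the sublevel and the superlevel sets of $u$ enjoy a form of weak convexity (compare \cite{Vial83}). The next lemma attaches a normal to each level set.

\begin{lemma}\label{lem:normal}
For each $p\in(1,2]$ there is $K>0$ with the following property. Let $u:\ball{0}{100}\to\R$ be continuous, nonconstant on every ball of positive radius, and $(K,p)$-quasiaffine on $\ball{0}{50}$. Then for each $x\in\ball{0}{2}$ there is a unique unit functional $\nu=\nu_u(x)\in\X^*$ such that, for $\|h\|\le2$,
\begin{equation}\label{eq:flat}
\begin{split}
 u(x+h)\le u(x)\ &\Longrightarrow\ \nu(h)\le\|h\|^p,\\
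 u(x+h)\ge u(x)\ &\Longrightarrow\ \nu(h)\ge-\|h\|^p.
\end{split}
\end{equation}
Moreover,
\begin{equation}\label{eq:holder}
 \|\nu_u(x)-\nu_u(x')\|\le25\|x-x'\|^{1-1/p}\qquad\hbox{if }\|x-x'\|\le 1.
\end{equation}
\end{lemma}

\begin{proof}
Put $\alpha=p-1$. The constant $K$ is taken small in terms of $p$ only. For a level $\lambda$, write $S=\{u\le\lambda\}$ and $d=\dist{\cdot}{S}$. Each step below applies to $-u$ as well.

{\it Step 1. If $\|z\|\le 20$, $u(z)>\lambda$ and $0<s\le1$, then $d(z')>s/8$ for some $z'\in\ball{z}{s}$.}

One may assume $0<d(z)\le s/8$. Choose $a\in S$ with $s_0=\|z-a\|<2d(z)$. Set $e=(z-a)/s_0$ and $\psi(\tau)=d(a+\tau e)/\tau$, so that $\psi(s_0)>1/2$. For $\tau\le 1$, apply quasiaffinity to $a$ and to points $b\in S$ almost nearest to $a+2\tau e$. These can be taken with $\|b-a\|\le4\tau$, and so
$$
 \psi(\tau)\le\psi(2\tau)+16K\tau^\alpha .
$$
Let $\tau=2^js_0\in(s/2,s]$. Summing a geometric series gives $\psi(\tau)>1/4$ for small $K$. Take $z'=a+\tau e$.

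{\it Step 2. Let $\|x\|\le 10$, $0<s\le1$ and $\|v\|\le5s$. If $u\le\lambda$ at $x$ and on $\ball{x+v}{s/8}$, then $u\le\lambda$ on $\ball{x+2^{-j}v}{2^{-j}s/16}$ for all $j\ge0$.}

Suppose $u\le\lambda$ on $\ball{x+2^{-j}v}{2^{-j}r_j}$, with $r_j\le s/8$. Taking midpoints with $x$, one gets $d\le\eta=K(6\cdot2^{-j}s)^p$ on $\ball{x+2^{-j-1}v}{2^{-j-1}r_j}$. By Step 1, with $8\eta$ in place of $s$, one has $u\le\lambda$ on the concentric ball whose radius is smaller by $8\eta$. So one may take $r_0=s/8$ and $r_{j+1}=r_j-576K2^{-j\alpha}s$. These numbers stay above $s/16$ for small $K$.

{\it Step 3. No $x\in\ball{0}{2}$ is a local extremum point of $u$.}

Suppose $u\le u(x)$ on $\ball{x}{3s}$, with $s\le 1$. Then $\{u<u(x)\}$ is dense in that ball. Step 1 for $-u$ gives $z'\in\ball{x}{2s}$ and $\lambda'<u(x)$ with $u<\lambda'$ on $\ball{z'}{s/8}$. Pick $b\in\ball{2x-z'}{s/16}$ with $u(b)<u(x)$. By Step 2, $u\le\max\{\lambda',u(b)\}<u(x)$ on $\ball{(b+z')/2}{s/32}$. This ball contains $x$, a contradiction.

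{\it Step 4. Construction of $\nu$.} Fix $x\in\ball{0}{2}$, take $\lambda=u(x)$, and let
$$
 T=\{v\in\X:\ 2^jd(x+2^{-j}v)\to0\}.
$$
This set is closed, contains $0$, satisfies $2T=T$, and is midpoint convex by quasiaffinity. Hence it is a closed convex cone.

By Step 3 there are $x_n\to x$ with $u(x_n)>\lambda$. By Step 1 there are $z'\in\ball{x}{2}$ and $\lambda'>\lambda$ with $u>\lambda'$ on $\ball{z'}{1/8}$. Step 2 for $-u$ shows that $u>\lambda$ on $\ball{x_n+2^{-j}(z'-x_n)}{2^{-j}/16}$. Letting $n\to\infty$ gives $z'-x\notin T$. Therefore some unit functional $\nu$ is nonpositive on $T$.

Let $x+h\in S$, with $\|h\|\le 2$. Quasiaffinity yields $v_0=h,v_1,v_2,\dots$ such that
$$
 x+2^{-j}v_j\in S,\qquad\|v_{j+1}-v_j\|\le2K2^{-j\alpha}\|v_j\|^p.
$$
For small $K$, induction gives $\|v_j\|\le2\|h\|$, and $v_j$ converges to some $v\in T$ with $\|v-h\|\le\|h\|^p$. This proves the first implication in (\ref{eq:flat}).

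In the same way, some unit functional $\nu'$ satisfies the second implication. If $\nu\ne\nu'$, there is $e$ with $\nu(e)>0>\nu'(e)$, and $h=\tau e$ leads to a contradiction for small $\tau>0$. Hence $\nu=\nu'$, and the same argument gives uniqueness.

{\it Step 5. Proof of (\ref{eq:holder}).} Let $\nu=\nu_u(x)$, $\nu'=\nu_u(x')$ and $\epsilon=\|\nu-\nu'\|>0$, where $u(x')\le u(x)$. There is $e$ with $\|e\|\le1$, $\nu(e)\ge\epsilon/5$ and $\nu'(e)\le-\epsilon/5$. Otherwise, separation in $\R^2$ would give $\theta\in[0,1]$ with $\|\theta\nu-(1-\theta)\nu'\|\le\epsilon/5$. Then $|1-2\theta|\le\epsilon/5$, and
$$
 \nu-\nu'=2(\theta\nu-(1-\theta)\nu')+(1-2\theta)(\nu+\nu')
$$
would have norm at most $4\epsilon/5$.

Put $\tau=\|x-x'\|^{1/p}$ and $z=x+\tau e$. If $u(z)\le u(x)$, then (\ref{eq:flat}) at $x$ gives $\tau\epsilon/5\le\tau^p$. Otherwise $u(z)\ge u(x')$, and (\ref{eq:flat}) at $x'$ gives $\tau\epsilon/5\le\tau^p+(2\tau)^p$. In both cases $\epsilon\le25\tau^{p-1}$.
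\end{proof}

\section{The converse of the Polyak convexity principle}\label{sec:3}

The main results are preceded by a smoothness criterion, valid in arbitrary Banach spaces, and by the lemmas needed to verify its hypothesis.

\subsection{A smoothness criterion}

\begin{proposition}\label{pro:reg}
Let $\dim\Y\ge2$, $K>0$ and $1<p\le2$. Let $f$ be a continuous $\Y$-valued mapping defined near $x_0\in\X$. Suppose that, for some neighbourhood $U$ of $x_0$:

\noindent $(i)$ the image of each ball of positive radius in $U$ has nonempty interior;

\noindent $(ii)$ $y^*\circ f$ is $(K,p)$-quasiaffine on $U$ for every $y^*\in\Y^*$.

\noindent Then $f$ is $\CI$ near $x_0$, $\Fder f(x_0)$ is onto, and
\begin{gather}
 \dist{\opic{x}{h}}{\R\,\Fder f(x)h}=O(\|h\|^p),\label{eq:proj}\\
 \Delta_h^3f(x)=O(\|h\|^p),\qquad\Fder f(x+h)-\Fder f(x)=O(\omega_{p-1}(\|h\|)).\label{eq:zyg}
\end{gather}
\end{proposition}

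\begin{proof}
Replacing $f$ by $f(x_0+\theta\,\cdot)$ multiplies $K$ by $\theta^{p-1}$. So one may assume that $x_0=0$, that $f$ is bounded on $\ball{0}{100}$, and that Lemma \ref{lem:normal} applies to every $u=y^*\circ f$ with $y^*\ne0$. In Steps 1--3, such a function $u$ and a point $x\in\ball{0}{1}$ are fixed, $\nu_w$ stands for $\nu_w(x)$, and all constants depend on $p$ only.

{\it Step 1. Choice of a second function.} Let $\mathcal U\ni u$ be a two-dimensional space of functions of the form $y^*\circ f$. Suppose that $w_1,w_2\in\mathcal U$ have independent normals, and let $w$ be a positive combination of them. By (\ref{eq:flat}), $\nu_w(e)\ge0$ whenever $\nu_{w_1}(e)>0$ and $\nu_{w_2}(e)>0$. Hence $\nu_w$ lies in the convex cone generated by $\nu_{w_1}$ and $\nu_{w_2}$. Since $\nu_{-w}=-\nu_w$, it follows that the normals of the elements of $\mathcal U\setminus\{0\}$ span a space $N\subseteq\X^*$ of dimension at most two.

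The map $w\mapsto\nu_w$ is continuous on $\mathcal U\setminus\{0\}$. If not, by compactness there are $w_n\to w$ with $\nu_{w_n}\to\nu\ne\nu_w$. Choose $e$ with $\nu(e)>0>\nu_w(e)$. For small $\tau>0$ one has $w(x+\tau e)<w(x)$, and the same holds for $w_n$ with large $n$. So $\nu(\tau e)\le\|\tau e\|^p$, which is absurd for small $\tau$.

Being odd and continuous on a connected set, this map has as its range the whole unit circle of $N$, and $\dim N=2$. Choose $v\in\mathcal U$ with $\dist{\nu_v}{\R\nu_u}=1$. Then $\dist{\nu_u}{\R\nu_v}\ge1/2$, so there are $e_1,e_2\in\X$ of norm at most $3$ with
$$
 \nu_u(e_1)=\nu_v(e_2)=1,\qquad\nu_u(e_2)=\nu_v(e_1)=0.
$$
As $\theta$ runs from $0$ to $\infty$, the normal $\nu_{u+\theta v}$ moves continuously from $\nu_u$ to $\nu_v$ within their cone. After multiplying $v$ by a positive number, $\nu_{u+v}$ is thus a positive multiple of $\nu_u+\nu_v$.

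{\it Step 2. Comparison of increments.} Let $\gamma=1-1/p$, let $t>0$ be small, and put $\eta=C_1t^{1+\gamma}$. If $C_1$ is large enough, (\ref{eq:flat}) and (\ref{eq:holder}) give, for $z,z'\in\ball{x}{12t}$,
\begin{equation}\label{eq:mono}
 \nu_u(z'-z)\ge\eta\ \Longrightarrow\ u(z')>u(z).
\end{equation}
The same holds for $v$ with $\nu_v$, and for $u+v$ with $\nu_u+\nu_v$.

Put $\xi(s)=u(x+se_1)$ and $\zeta(s)=v(x+se_2)$. By (\ref{eq:holder}), $\nu_u(z)(e_1)$ and $\nu_v(z)(e_2)$ are positive for $z\in\ball{x}{12t}$. Hence $\xi$ and $\zeta$ are strictly increasing on $[-2t,2t]$. By (\ref{eq:mono}),
\begin{equation}\label{eq:sandwich}
 \xi(\nu_u(h)-\eta)<u(x+h)<\xi(\nu_u(h)+\eta)\qquad\hbox{if }\|h\|\le12t,\ |\nu_u(h)|\le\tfrac32t,
\end{equation}
and likewise for $v$ and $\zeta$.

Write $|I|$ for the length of an interval $I$, and $\xi[I]$ for the increment of $\xi$ over it. Let $I=[i_0,i_1]$ and $J=[j_0,j_1]$, with $i_0<i_1$ and $j_0<j_1$, lie in $[-t,t]$ and satisfy $|I|\ge|J|+5\eta$. The points
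$$
 z'=x+(i_1-\eta)e_1+(j_0-\eta)e_2,\qquad z=x+(i_0+\eta)e_1+(j_1+\eta)e_2
$$
satisfy $(\nu_u+\nu_v)(z'-z)\ge\eta$. Therefore
$$
 \xi(i_1)+\zeta(j_0)>(u+v)(z')>(u+v)(z)>\xi(i_0)+\zeta(j_1),
$$
that is, $\xi[I]>\zeta[J]$. Symmetrically, $\zeta[I]>\xi[J]$. Passing through an interval of intermediate length, one obtains
\begin{equation}\label{eq:compare}
 \xi[I]>\xi[I']\qquad\hbox{if }I,I'\subseteq[-t,t],\ |I|\ge|I'|+10\eta.
\end{equation}

{\it Step 3. Differentiability of $u$.} Put $l=\sqrt{\eta t}$ and $\beta=\gamma/2$. Define $\lambda_t>0$ so that $\lambda_tl$ is the largest increment of $\xi$ over a subinterval of $[-t,t]$ of length $l$. Any interval $I\subseteq[-t,t]$ can be covered by intervals of length $l$ and packed with intervals of length $l+10\eta$. By (\ref{eq:compare}),
$$
 \lambda_tl\left(\frac{|I|}{l+10\eta}-1\right)\le\xi[I]\le\lambda_tl\left(\frac{|I|}{l}+1\right).
$$
Thus $\bigl|\xi[I]-\lambda_t|I|\bigr|\le21\lambda_tl$. Together with (\ref{eq:sandwich}), this gives, for $t\le t_0$,
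$$
 |u(x+h)-u(x)-\lambda_t\nu_u(h)|\le C\lambda_tt^{1+\beta}\qquad\hbox{if }\|h\|\le t/2.
$$
Use this at the scales $t$ and $t/2$ with $h=te_1/12$. After decreasing $t_0$, one finds $|\log(\lambda_{t/2}/\lambda_t)|\le Ct^\beta$. Along $t=2^{-j}t_0$, therefore, $\lambda_t$ tends to a limit $\lambda\in(0,\infty)$, and $|\lambda_t/\lambda-1|\le Ct^\beta$. Consequently $\Fder u(x)=\lambda\nu_u(x)$ exists, and
\begin{equation}\label{eq:first}
 |u(x+h)-u(x)-\Fder u(x)h|\le C\|\Fder u(x)\|\,\|h\|^{1+\beta}\qquad\hbox{if }\|h\|\le t_1.
\end{equation}
Here $t_1\le1$ depends only on $p$, and is chosen so that $Ct_1^\beta\le1/2$.

{\it Step 4. Differentiability and regularity of $f$.} By (\ref{eq:first}),
$$
 \tfrac12t_1\|\Fder u(x)\|\le\sup_{\|h\|\le t_1}|u(x+h)-u(x)|\le\tfrac32t_1\|\Fder u(x)\|.
$$
The mapping $f$ is bounded, and $f(\ball{0}{t_1/2})$ contains a ball. Hence there are $\sigma,L>0$ such that
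\begin{equation}\label{eq:twosided}
 \sigma\|y^*\|\le\|\Fder(y^*\circ f)(x)\|\le L\|y^*\|,\qquad\forall y^*\in\Y^*,\ \|x\|\le t_1/2.
\end{equation}
Estimate (\ref{eq:first}) is now uniform over $\|y^*\|=1$. So the quotients $(f(x+sh)-f(x))/s$ are Cauchy in norm as $s\to0$. Their limit is linear and bounded in $h$, and $\opic{x}{h}=O(\|h\|^{1+\beta})$. By (\ref{eq:remainder}), $\Fder f$ is $\beta$-H\"older near $0$. By (\ref{eq:twosided}), the adjoint of $\Fder f(x)$ is bounded below, so $\Fder f(x)$ is onto.

Let $y^*$ be a unit functional vanishing at $\Fder f(x)h$, with $h\ne0$ small, and let $u=y^*\circ f$. Then $\nu_u(x)(h)=0$. Take $e$ with $\|e\|\le2$ and $\nu_u(x)(e)=1$. By (\ref{eq:flat}),
$$
 u(x+h-5\|h\|^pe)<u(x)<u(x+h+5\|h\|^pe).
$$
Thus $|u(x+h)-u(x)|\le10L\|h\|^p$, and the Hahn--Banach theorem yields (\ref{eq:proj}).

{\it Step 5. The sharp estimate.} Suppose that $\Fder f$ is $\beta$-H\"older near $0$, for some $\beta>0$. Fix $x$ near $0$, small increments $h,k$ with $\|k\|\le\|h\|=t$, and unit functionals $y_1^*,y_2^*\in\Y^*$. Put $A=\Fder f(x)$ and
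$$
 y\wedge y'=y_1^*(y)y_2^*(y')-y_2^*(y)y_1^*(y'),\qquad Q_e(z)=Ae\wedge\Delta_e^2f(z).
$$
Let $\|e\|\le2t$ and $\|z-x\|\le2t$. The vector $\Delta^2_ef(z)=\opic{z}{e}+\opic{z}{-e}$ has norm $O(t^{1+\beta})$, and by (\ref{eq:proj}) it lies within $O(t^p)$ of $\R\,\Fder f(z)e$. Also $Ae-\Fder f(z)e=O(t^{1+\beta})$. Hence
\begin{equation}\label{eq:Q}
 Q_e(z)=O(t^{1+p}+t^{2+2\beta}).
\end{equation}
Let $E$ and $F$ be the operators of translation by $h$ and $k$. One has
\begin{align*}
 \Delta^2_{h+k}+\Delta^2_{h-k}&=(E+E^{-1})\Delta_k^2+2\Delta_h^2,\\
 \Delta^2_{h+k}-\Delta^2_{h-k}&=(E-E^{-1})(F-F^{-1}),\\
 (E-1)(E-E^{-1})&=(E+1)\Delta_h^2.
\end{align*}
Expanding $Q_{h+k}-Q_{h-k}$ and applying $E-1$, one obtains the identity
$$
 2Ak\wedge\Delta_h^3f=(E-1)\bigl[Q_{h+k}-Q_{h-k}-(E+E^{-1})Q_k\bigr]-(E+1)(F-F^{-1})Q_h .
$$
At $x$, the right side is bounded as in (\ref{eq:Q}). Choose $y_2^*$ norming $\Delta_h^3f(x)$ and, since $\dim\Y\ge2$, choose $y_1^*$ vanishing at that vector. By (\ref{eq:twosided}) one can take $k$ with $y_1^*(Ak)\ge\sigma t/2$. It follows that
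$$
 \Delta_h^3f(x)=O(t^p+t^{1+2\beta}).
$$
If $2\beta<p-1$, Lemma \ref{lem:diff}$(i)$ allows one to replace $\beta$ by $2\beta$. After finitely many repetitions $2\beta\ge p-1$. Then $\Delta^3_hf(x)=O(t^p)$, and the same lemma completes the proof of (\ref{eq:zyg}).
\end{proof}

\subsection{From convex images to flat level sets}

If a thin rotund set around $[a,b]$ has a convex image, every point of $[f(a),f(b)]$ has a preimage close to $[a,b]$. Quasiaffinity asks for a preimage close to the {\em midpoint}. When $f$ is not injective, the preimages might jump over the midpoint, and this has to be ruled out. The following planar fact serves that purpose.

\begin{lemma}\label{lem:plane}
Let $\psi_-,\psi_+$ be Lipschitz functions on an open disc $D\subset\R^2$. Let $R\in\R$ and $\rho_0>0$ satisfy $|\psi_--R|\le\rho_0$ on $D$. Suppose that
$$
 W_\rho=\{y\in D:\ \min\{\psi_-(y)+\rho,\psi_+(y)\}<R\}
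$$
is convex whenever $|\rho|\le\rho_0$. Then $W=\{\psi_+<R\}$ is convex, and $\psi_-$ is locally constant on $D\cap\bd W$.
\end{lemma}

\begin{proof}
The set $W=W_{\rho_0}$ is open and convex. Suppose it is nonempty, and let $y\in D\cap\bd W$ be a point at which $W$ has a unique supporting line. For $\rho=R-\psi_-(y)$, the open convex set $W_\rho$ contains $W$ but not $y$, so it misses that line. Thus $\psi_-\ge\psi_-(y)$ on the part of the line in $D$. Parametrize $\bd W$ by arc length. Along this curve $\psi_-$ is Lipschitz, and by the preceding inequality its derivative vanishes almost everywhere.
\end{proof}

\begin{lemma}\label{lem:sets}
Let $\X$ satisfy (\ref{eq:2conv}) and let $U=\ball{x_0}{r}$. Let $F:U\to\R^2$ be uniformly continuous and satisfy (\ref{eq:open}). Suppose that $F(S)$ is convex for all $S\in\UC(c)$ contained in $U$. Then there are $K,r'>0$, depending only on $\kappa$, $c$ and $r$, such that
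\begin{equation}\label{eq:mid}
 F\left(\ball{\frac{a+b}{2}}{K\|a-b\|^2}\right)\cap[F(a),F(b)]\ne\varnothing,\qquad\forall a,b\in\ball{x_0}{r'}.
\end{equation}
\end{lemma}

\begin{proof}
Put $M=\max\{1,500c/\kappa\}$ and $K=1+5M$. Translate so that $a=-h$ and $b=h$, with $t=\|h\|>0$. Take $r'$ so small that $Mt\le1$ and $\ball{0}{24t}\subseteq U$.

{\it Step 1. Test sets.} Choose $s\in\X^*$ with $s(h)=1$ and $\|s\|=1/t$, and define
$$
 q(x)=s(x)^2+\frac{\|x-s(x)h\|^2}{M^2t^4},\qquad V=\{q<25\}.
$$
Then $\sqrt q$ is a norm satisfying (\ref{eq:2conv}) with the same $\kappa$, and
\begin{equation}\label{eq:q}
 \frac{\|x\|^2}{2t^2}\le q(x)\le\frac{5\|x\|^2}{M^2t^4}.
\end{equation}
In particular $V\subseteq U$. Call a continuous function $P:\X\to\R$ {\em admissible} if $P-q/2$ is convex and $|P-q(\cdot-\tau h)|\le1$ for some $\tau\in[-1,1]$. In that case $\{P\le3\}\subseteq\{q\le9\}$. Moreover $|P|\le122$ on $\{q\le100\}$, so by convexity $P$ is $50$-Lipschitz on $V$ with respect to $\sqrt q$.

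If $P(x),P(x')\le R\le3$, then $P((x+x')/2)\le R-\kappa q(x-x')/2$. By (\ref{eq:q}), $P\le R$ on the ball of radius $\kappa M\|x-x'\|^2/500$ around $(x+x')/2$. Hence
\begin{equation}\label{eq:test}
 \{P\le R\}\in\UC(c)\qquad\hbox{if }R\le3\hbox{ and this set is nonempty}.
\end{equation}
Taking increasing unions shows that $F(\{P<R\})$ is convex for $R\le3$.

{\it Step 2. Two marginal functions.} Suppose that (\ref{eq:mid}) fails, and put $\Sigma=[F(a),F(b)]$. The slab $V\cap\{|s|\le t\}$ lies in $\ball{0}{Kt^2}$, while $F(\ball{0}{4Kt^2})$ misses $\Sigma$. By (\ref{eq:open}), the image of the slab misses an open set $G\supset\Sigma$. For admissible $P$ define
$$
 P_\pm(y)=\inf\{P(x):\ x\in V,\ \pm s(x)>0,\ F(x)=y\}.
$$
If $y\in G$ and $P_\pm(y)<3$, almost minimizers satisfy $q\le9$ and $\pm s>t$. They are therefore uniformly interior to $V\cap\{\pm s>0\}$. By (\ref{eq:open}) there are $L,d_0>0$, independent of $P$ and $y$, such that for these $y$
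\begin{equation}\label{eq:lip}
 P_\pm(y')\le P_\pm(y)+L\|y'-y\|\qquad\hbox{if }\|y'-y\|\le d_0.
\end{equation}

The functions
$$
 R_\pm(\tau)=\inf\{q(x-\tau h):\ x\in V,\ \pm s(x)>0,\ F(x)\in\Sigma\}
$$
are continuous and nonnegative on $[-1,1]$, and $R_\pm(\tau)\le(1\mp\tau)^2$. So they take a common value $R\le1$ at some $\tau$. Since the slab is avoided, $R\ge t^2>0$. Put $P^0=q(\cdot-\tau h)$.

For $0<\epsilon<1$, the convex set $\Sigma\cap F(\{P^0<R+\epsilon\})$ is the union of the two nonempty, relatively open sets $\Sigma\cap\{P^0_\pm<R+\epsilon\}$. These must intersect. By compactness and (\ref{eq:lip}), there is $y_0\in\Sigma$ with
$$
 P^0_-(y_0)=P^0_+(y_0)=R.
$$
The open convex set $Z=F(\{P^0<R\})$ does not contain $y_0$. Furthermore,
\begin{equation}\label{eq:closure}
 y\in G,\quad P^0_\pm(y)=R\quad\Longrightarrow\quad y\in\cl\{P^0_\pm<R\}\subseteq\cl Z.
\end{equation}
To see this, move almost minimizers slightly towards $\tau h$, and use $R>0$ and the uniform continuity of $F$.

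{\it Step 3. Rigidity of the level curves.} Take a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,-t]$ and to $0$ on $[t,\infty)$. Take $\rho_0\in(0,1/2]$ with $\rho_0|\chi''|\le1/2$. By (\ref{eq:lip}) there is an open disc $D\subset G$ centred at $y_0$, of diameter less than $d_0$, on which $|P^0_\pm-R|\le\rho_0/2$. Let $P$ be a continuous function such that
\begin{equation}\label{eq:P}
 P-\tfrac34q\ \hbox{ is convex},\qquad P^0-\rho_0/2\le P\le P^0.
\end{equation}
For $|\rho|\le\rho_0$ the function $P+\rho\,\chi\circ s$ is admissible, and
$$
 D\cap F(\{P+\rho\,\chi\circ s<R\})=D\cap\{\min\{P_-+\rho,P_+\}<R\}.
$$
By Lemma \ref{lem:plane}, $W(P)=D\cap\{P_+<R\}$ is convex and $P_-$ is locally constant on $D\cap\bd W(P)$.

This applies to $P^0$. By (\ref{eq:closure}), $y_0$ lies on the boundary of $W^0=W(P^0)$. So there is an open disc $D''\subseteq D$ centred at $y_0$ such that $P^0_-=R$ on $D''\cap\bd W^0$. Fix a closed concentric disc $D'\subset D''$, of positive radius, which does not contain $W^0$.

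{\it Step 4. A perturbation on one side.} For small $\epsilon>0$, choose $x_1\in V$ with $s(x_1)>t$, $F(x_1)=y_0$ and $P^0(x_1)<R+\epsilon$. Let $H$ be the supremum of all continuous affine functions $A\le P^0/4$ with $A(x_1)\le P^0(x_1)/4-\epsilon$, and put $P^1=\frac34P^0+H$. Then
$$
 P^0-\epsilon\le P^1\le P^0,\qquad P^1(x_1)<R,
$$
and $P^1$ satisfies (\ref{eq:P}). If $A$ supports $P^0/4$ at a point $x$, inequality (\ref{eq:2conv}) for $\sqrt q$ gives $P^0(x_1)/4-A(x_1)\ge\kappa q(x-x_1)/2$. Hence $P^1=P^0$ outside the set $\{q(\cdot-x_1)<2\epsilon/\kappa\}$. For small $\epsilon$ this set lies in $V\cap\{s>0\}$ and, by uniform continuity, is mapped into $D'$. Writing $W^1=W(P^1)$, one thus has
$$
 P^1_-=P^0_-,\qquad W^1\setminus D'=W^0\setminus D',\qquad y_0\in W^1.
$$

Choose a linear form $\ell$ with $\ell<\ell(y_0)$ on $Z$, and a ray from $y_0$ along which $\ell$ strictly increases. The ray misses $W^0\subseteq Z$. It therefore meets $\bd W^1$ at a point $y_1\in D'$, and $y_1\notin\cl Z$.

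The closed convex curve $\bd W^1$ is not contained in $D'$. So one of its arcs joins $y_1$, inside $D''$, to a point $y_2\notin D'$. Then $y_2\in D''\cap\bd W^0$. Step 3, applied to $P^1$, gives $P^0_-(y_1)=P^0_-(y_2)=R$. By (\ref{eq:closure}), $y_1\in\cl Z$, a contradiction.
\end{proof}

For injective mappings far fewer test sets are needed.

\begin{lemma}\label{lem:balls}
Let $\X$ be $p$-smooth, and let $f:\ball{x_0}{3r}\to\Y$ be continuous and injective. Suppose that $f(\ball{x}{r})$ is convex for every $x\in\ball{x_0}{2r}$. Then there are $K>0$ and a neighbourhood $U$ of $x_0$ such that every $y^*\circ f$ is $(K,p)$-quasiaffine on $U$.
\end{lemma}

\begin{proof}
Put $K'=\vartheta(r/2)^{1-p}$ and $\Gamma(a,b)=f^{-1}([f(a),f(b)])$. Let $a,b\in\ball{x_0}{r}$ be such that $\eta=K'\|a-b\|^p\le r/2$. Take any unit functional $x^*$, and suppose for instance that $x^*(a)\ge x^*(b)$. Choose a unit vector $e$ with $x^*(e)=1$, and put $\varrho=r-\eta$ and $k=(b-a)/\varrho$. Since $\|e-k\|\ge1$, (\ref{eq:psmooth}) gives
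$$
 \|b-a+\varrho e\|=\varrho\|e+k\|\le\varrho+\eta=r.
$$
So $\ball{a-\varrho e}{r}$ contains $a$ and $b$. Its image contains $[f(a),f(b)]$, and by injectivity the ball contains $\Gamma(a,b)$. On this ball $x^*\le x^*(a)+\eta$. Since $x^*$ was arbitrary, $\Gamma(a,b)$ lies within $\eta$ of $[a,b]$.

Now let $a,b$ be so close to $x_0$ that $\Gamma=\Gamma(a,b)\subseteq\ball{x_0}{r}$ and $K'd^p\le d/8$ for all $d\le{\rm diam}\,\Gamma$. A finite subset of $\Gamma$ of diameter $d$ is contained in $\Gamma(a',b')$, where $a',b'$ are its two points with extreme images. It thus lies within $d/8$ of a segment of length at most $d$, and splits into four parts of diameter at most $d/2$. By iteration, $\Gamma$ is totally bounded. Being closed, it is compact. Hence $f$ maps it homeomorphically onto $[f(a),f(b)]$, and $\Gamma$ is connected.

Let $x^*$ be a unit functional norming $b-a$, and let $m=(a+b)/2$. There are $x\in\Gamma$ with $x^*(x)=x^*(m)$, and $x'\in[a,b]$ with $\|x-x'\|\le\eta$. Since $\|x'-m\|=|x^*(x'-x)|\le\eta$, one may take $K=2K'$.
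\end{proof}

\subsection{The main results}

\begin{theorem}\label{thm:main}
Let $\Omega\subseteq\X$ be open, let $f:\Omega\to\Y$ and let $x_0\in\Omega$. Suppose that:

\noindent $(i)$ $\X$ is $2$-convex and $\dim\Y\ge2$;

\noindent $(ii)$ $f$ is uniformly continuous near $x_0$ and metrically regular around $x_0$.

\noindent Then the following assertions are equivalent:

\noindent $(a)$ there are $c>0$ and a neighbourhood $U$ of $x_0$ such that $f(S)$ is convex for every $S\in\UC(c)$ contained in $U$;

\noindent $(b)$ $f$ is projectively $\CII$ around $x_0$.

\noindent If they hold, then $\Fder f(x_0)$ is onto,
\begin{equation}\label{eq:loglip}
 \Delta_h^3f(x)=O(\|h\|^2),\qquad\Fder f(x+h)-\Fder f(x)=O\left(\|h\|\log\frac1{\|h\|}\right),
\end{equation}
and $c$ and $U$ can be chosen so that the sets $f(S)$ in $(a)$ are also closed.
\end{theorem}

\begin{proof}
Assume $(a)$. Given a nonzero $y^*\in\Y^*$, choose $z^*\in\Y^*$ independent of it. The mapping $F=(y^*\circ f,z^*\circ f)$ satisfies the hypotheses of Lemma \ref{lem:sets}, with $c$ and $r$ independent of $y^*$. Hence all the functions $y^*\circ f$ are $(K,2)$-quasiaffine on one neighbourhood of $x_0$, with one constant $K$. Proposition \ref{pro:reg} gives $(b)$, the surjectivity of $\Fder f(x_0)$, and (\ref{eq:loglip}).

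Assume $(b)$. The argument adapts that of \cite{Poly01,Uder13,Uder17}. First, there is $M>0$ such that, for $x$ near $x_0$ and small $h$,
\begin{equation}\label{eq:theta}
 \|f(x+h)-f(x)-\theta\,\Fder f(x)h\|\le M\|h\|^2\qquad\hbox{for some }\theta\in[\tfrac12,\tfrac32].
\end{equation}
Indeed, $\Fder f(x_0)$ is onto by the Lyusternik--Graves theorem. So $v=\Fder f(x)h$ equals $\Fder f(x)k$ for some $k=O(\|v\|)$. By $(b)$, $\opic{x}{h-k}=O(\|h\|^2)$, and the continuity of $\Fder f$ then gives $\|\opic{x}{h}\|\le\|v\|/4+O(\|h\|^2)$. Write $\opic{x}{h}=\theta'v+O(\|h\|^2)$. If $|\theta'|>1/2$, then both $v$ and $\opic{x}{h}$ are $O(\|h\|^2)$, so $\theta'$ can be replaced by $0$. This proves (\ref{eq:theta}).

Choose $U$ so that (\ref{eq:open}) holds and (\ref{eq:theta}) holds for $x,x+h\in U$. Put $c=2M/\sigma$. Let $S\in\UC(c)$ lie in $U$, let $a,b\in S$ with $d=\|a-b\|>0$, and write
$$
 x_s=(1-s)a+sb,\qquad y_\lambda=(1-\lambda)f(a)+\lambda f(b).
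$$
For $0<s<1$, convexity gives $\ball{x_s}{2cs(1-s)d^2}\subseteq S$, whence
\begin{equation}\label{eq:inner}
 \ball{f(x_s)}{4Ms(1-s)d^2}\subseteq f(S).
\end{equation}
Apply (\ref{eq:theta}) at $x_s$ to the increments $a-x_s$ and $b-x_s$, obtaining $\theta_0$ and $\theta_1$. The number $\lambda=\theta_0s/(\theta_0s+\theta_1(1-s))$ satisfies $\lambda\le3s$ and $1-\lambda\le3(1-s)$. With this choice the linear terms cancel, and
\begin{equation}\label{eq:near}
 \|y_\lambda-f(x_s)\|\le M\bigl((1-\lambda)s^2+\lambda(1-s)^2\bigr)d^2\le3Ms(1-s)d^2.
\end{equation}
Thus $\Lambda(s)=\{\lambda\in[0,1]:\|y_\lambda-f(x_s)\|<4Ms(1-s)d^2\}$ is a nonempty interval. It meets $\Lambda(s')$ for all $s'$ near $s$. The union of these intervals is therefore an interval, and its closure contains $0$ and $1$. By (\ref{eq:inner}), $[f(a),f(b)]\subseteq f(S)$, which proves $(a)$.

Finally, let $a_n\in S$ and $f(a_n)\to y$. If $(a_n)$ is a Cauchy sequence, then $y\in f(S)$. Otherwise there are pairs $a=a_n$, $b=a_m$, with arbitrarily large indices, for which $d$ is bounded away from zero. For such pairs, (\ref{eq:inner}) and (\ref{eq:near}) with $s=1/2$ eventually give $y\in f(S)$.
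\end{proof}

In finite dimension, uniform continuity in $(ii)$ amounts to continuity. The second result assumes neither uniform continuity nor metric regularity.

\begin{theorem}\label{thm:balls}
Let $f$ be a homeomorphism of an open set $\Omega\subseteq\X$ onto an open subset of $\Y$, and let $x_0\in\Omega$. Suppose that:

\noindent $(i)$ $\X$ is $p$-smooth, with $1<p\le2$, and $\dim\Y\ge2$;

\noindent $(ii)$ for some $r>0$ with $\ball{x_0}{3r}\subseteq\Omega$, the set $f(\ball{x}{r})$ is convex for every $x\in\ball{x_0}{2r}$.

\noindent Then $f$ is a $\CI$ diffeomorphism near $x_0$, and $\Fder f(x+h)-\Fder f(x)=O(\omega_{p-1}(\|h\|))$.

If $\X$ is a Hilbert space and $\dim\Y\ge 2$, then $(ii)$ holds iff $f$ is projectively $\CII$ around $x_0$ and $\Fder f(x_0)$ is invertible. In that case $(ii)$ holds for all small $r$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:balls}, Proposition \ref{pro:reg} applies. In particular $\Fder f(x_0)$ is onto, so (\ref{eq:open}) holds. If $\Fder f(x_0)h=0$ for some $h\ne0$, then (\ref{eq:open}) provides points $x_0+th+o(t)$ at which $f$ takes the value $f(x_0)$. This contradicts injectivity. Hence $\Fder f(x_0)$ is invertible, and the inverse function theorem gives the first assertion.

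In a Hilbert space $p=2$, so (\ref{eq:proj}) says that $f$ is projectively $\CII$. The converse follows from Theorem \ref{thm:main}, since all sufficiently small balls belong to $\UC(c)$.
\end{proof}

\begin{remark}\label{rem:sharp}
(i) The logarithm in (\ref{eq:loglip}) cannot be removed. On the Euclidean plane consider
$$
 f(x)=(1+x_1\log\|x\|)\,x,\qquad f(0)=0.
$$
This mapping is $\CI$ and $\Fder f(0)$ is the identity. For small $x\ne0$, differentiation gives
$$
 \Fder^2f(x)[h,h]=2h_1\log\|x\|\;\Fder f(x)h+O(\|h\|^2).
$$
Along a segment near $0$ that avoids $0$, the curve $\gamma(s)=f(x+sh)$ thus satisfies $\gamma''=k\gamma'+O(\|h\|^2)$, where $k$ is scalar and $\int_0^1|k|$ is uniformly bounded. Hence
$$
 \gamma'(s)=\exp\Bigl(\int_0^sk\Bigr)\gamma'(0)+O(\|h\|^2).
$$
A further integration shows that $f$ is projectively $\CII$; segments through $0$ are covered by continuity. So $f$ obeys the convexity principle. Yet $\partial_1f_1(t,0)=1+t+2t\log t$ for $t>0$.

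(ii) In Theorem \ref{thm:main}, the family $\UC(c)$ cannot be replaced by balls alone. The fold $\pi(x)=(x_1,x_2,|x_3|)$ maps each Euclidean ball $\ball{x}{r}$ onto $\ball{\pi(x)}{r}\cap\{y_3\ge0\}$. Composing with a linear map shows that
$$
 f(x_1,x_2,x_3)=(x_1,\ x_2+|x_3|)
$$
carries every ball to a convex set. This mapping is Lipschitz, metrically regular and nonsmooth. No description of the non-injective mappings with this weaker property is claimed here.

(iii) The condition $\dim\Y\ge2$ is needed, since continuous real functions take convex sets to intervals. Likewise, the mappings $(\psi(x),0)$ with $\psi$ continuous show that metric regularity cannot be omitted from Theorem \ref{thm:main}.

(iv) In Theorem \ref{thm:balls} the centres must be allowed to vary, since every radial homeomorphism preserves the family of balls centred at $0$. Some assumption on the norm is needed too. For the maximum norm on $\R^2$, the mapping $(\psi(x_1),x_2)$ takes balls to rectangles, whatever the homeomorphism $\psi$ of $\R$.
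\end{remark}

\section{Applications to optimization}\label{sec:4}

\subsection{Problems with one smooth datum}

In \cite{Poly01,Uder13,Uder17} the convexity principle is applied to the mapping $f=(\varphi,g)$ formed by the cost and the constraints of an extremum problem. Often one component is known to be smooth, for instance because the cost is linear or quadratic. Then Polyak's hypothesis is necessary for all the others.

\begin{corollary}\label{cor:one}
Under hypotheses $(i)$ and $(ii)$ of Theorem \ref{thm:main}, suppose that $y^*\circ f$ is $\CII$ near $x_0$ for one nonzero $y^*\in\Y^*$. Then assertion $(a)$ holds iff $f$ is $\CII$ near $x_0$.
\end{corollary}

\begin{proof}
Every $\CII$ mapping is projectively $\CII$, and so satisfies $(a)$. Conversely, under $(a)$ one has
$$
 \Delta_h^2f(x)=\theta\,\Fder f(x)h+O(\|h\|^2)
$$
for some scalar $\theta=\theta(x,h)$. Applying $y^*$ gives $\theta\,y^*(\Fder f(x)h)=O(\|h\|^2)$. The functional $x^*=y^*\circ\Fder f(x_0)$ is nonzero. On the open cone $\{h:x^*(h)>\|x^*\|\|h\|/2\}$ one therefore has $\theta=O(\|h\|)$. Lemma \ref{lem:diff}$(ii)$ concludes the proof.
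\end{proof}

\subsection{Lagrangian duality}

Given $\varphi:\Omega\to\R$, $g:\Omega\to\Y$, a set $S\subseteq\Omega$ and a parameter $y\in\Y$, consider the two localized problems
$$
 \min_{x\in S}\ \pm\varphi(x)\quad\hbox{subject to}\quad g(x)=y.\leqno(\mathcal P^\pm_{S,y})
$$
Let $\val_S^\pm(y)$ be their optimal values, equal to $+\infty$ if there is no feasible point. There is {\em no duality gap} if
\begin{equation}\label{eq:gap}
 \val_S^\pm(y)=\sup_{y^*\in\Y^*}\ \inf_{x\in S}\ \bigl[\pm\varphi(x)+y^*(g(x)-y)\bigr].
\end{equation}
That smooth regular problems have no duality gap after localization goes back to \cite{Poly01}. The next theorem adds the converse.

\begin{theorem}
Let $\Omega\subseteq\X$ be open and let $x_0\in\Omega$. Suppose that:

\noindent $(i)$ $\X$ is $2$-convex and $\dim\Y\ge2$;

\noindent $(ii)$ $\varphi$ is $\CII$ and $g$ is uniformly continuous near $x_0$;

\noindent $(iii)$ $(\varphi,g)$ is metrically regular around $x_0$.

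\noindent Then $g$ is $\CII$ near $x_0$ iff there are $c>0$ and a neighbourhood $U$ of $x_0$ such that (\ref{eq:gap}) holds for both signs, all $y\in\Y$ and all $S\in\UC(c)$ contained in $U$.
\end{theorem}

\begin{proof}
The right side of (\ref{eq:gap}) is the biconjugate of $\val_S^\pm$ at $y$. If $g$ is $\CII$, Theorem \ref{thm:main} provides $c$ and $U$ for which the sets $(\varphi,g)(S)$ are convex and closed. One may assume $\varphi$ bounded on $U$. Then $\val_S^\pm$ is proper, convex and lower semicontinuous, and (\ref{eq:gap}) is the Fenchel--Moreau theorem.

Conversely, (\ref{eq:gap}) implies that $\val_S^\pm$ is convex. Its domain $g(S)$ is then convex. Since $g$ is metrically regular around $x_0$, Theorem \ref{thm:main} shows that $g$ is $\CI$ near $x_0$. By $(iii)$, $\Fder(\varphi,g)(x_0)$ is onto. Hence there are $y^*\in\Y^*$, $\epsilon>0$ and a nonempty open cone such that
\begin{equation}\label{eq:cone}
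 \Fder\varphi(x)h\ge\epsilon\|h\|,\qquad y^*(\Fder g(x)h)\ge\epsilon\|h\|
\end{equation}
for all $h$ in the cone and all $x$ near $x_0$.

Take such $x$ and $h$, with $t=\|h\|$ small. Let $q$ be built from $h$ as in the proof of Lemma \ref{lem:sets}. By (\ref{eq:test}), $S=x+\{q\le1\}$ belongs to $\UC(c)$. It contains $x\pm h$, and its points have the form $x+sh+O(t^2)$ with $|s|\le1$. Put $y=(g(x+h)+g(x-h))/2$. The convexity of $\val^\pm_S$ and the smoothness of $\varphi$ give
$$
 \val_S^\pm(y)\le\pm\frac{\varphi(x+h)+\varphi(x-h)}{2}=\pm\varphi(x)+O(t^2).
$$
So there are points $x_\pm=x+s_\pm h+O(t^2)$ in $S$ with
$$
 g(x_\pm)=y,\qquad\pm(\varphi(x_\pm)-\varphi(x))\le O(t^2).
$$
The first inequality in (\ref{eq:cone}) yields $s_+\le O(t)$ and $-s_-\le O(t)$. Since $g(x_+)=g(x_-)$, the second yields $s_+-s_-=O(t)$. Hence $s_+=O(t)$ and $x_+-x=O(t^2)$. It follows that
$$
 \Delta_h^2g(x)=2\bigl(g(x_+)-g(x)\bigr)=O(t^2).
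$$
By Lemma \ref{lem:diff}$(ii)$, $g$ is $\CII$ near $x_0$.
\end{proof}

\end{document}
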